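\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pb}{\bar\Phi}

\title{\bf The Resolution Limit of Large Scale\\ Partial Correlation Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When features outnumber observations, it is unclear how far a screening method can move from marginal correlations toward partial correlations. We measure this distance by the variance $\kappa$ of noise added to the conditioning features: $\kappa=0$ gives partial correlation and $\kappa=\infty$ gives marginal correlation. For Gaussian data with covariance $\Sigma$, we show that the effective sample size at resolution $\kappa$ is the positive part of $n-1-\tr\{\Sigma^2(\Sigma+\kappa I)^{-2}\}$. This quantity gives the exact limiting maximin power, for every spectrum and every growth rate of the dimension $p$. It extends Fisher's 1924 rule to $p>n$, and it locates a sharp limit beyond which root-$n$ inference is impossible. An explicit statistic attains the bound. If $(\log p)^3=o(n)$, screening with this statistic asymptotically controls the familywise error rate (FWER), the $k$-FWER and the false discovery rate (FDR), uniformly over all covariance matrices. We also show that the p-values of the recent PARSEC method, applied to features on fixed scales, remain valid under strong dependence at one particular resolution. For a flat spectrum that resolution is of order $p/n$, while the limit is of order $\sqrt{p/n}$.
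\end{abstract}

\section{Introduction}

Partial correlations separate direct associations from those transmitted by other features. For Gaussian data with $n$ observations and $p<n$ features, the cost of this separation was found by \citet{Fisher}. A sample partial correlation behaves like an ordinary sample correlation, with one observation lost for each conditioning feature. When $p>n$ this rule leaves no observations, yet this is the setting in which partial correlation networks are most often estimated.

One response is to impose structure. If the precision matrix is sparse, its entries can be tested at the parametric rate and the FDR can be controlled \citep{Liu,Ren,JvdG}. \citet{Lin} replace sparsity by a learnable projection that preserves the target. Some restriction is needed, as shown by the hardness results of \citet{Bradic} and \citet{Lundborg}. A second response, common in genomics, is to invert a shrunken covariance matrix \citep{SS,Bernal}.

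A third response is screening. \citet{HR11,HR12} threshold the sample correlation matrix or its pseudo-inverse, and approximate the number of discoveries by a Poisson law. \citet{NRR} observe that the pseudo-inverse statistic, which they call PCS-Hub, often stays close to the marginal correlation. They propose PARSEC, which is built from minimum norm regressions, and report clear empirical gains. Its exact p-values are derived for a diagonal covariance matrix, and its Poisson limits are proved in a regime where PARSEC itself approaches the marginal correlation. Two questions remain. Which hypothesis does such a method test when the features are strongly dependent? And how close to the partial correlation can any method come?

This paper answers both questions on the scale of noisy conditioning described in the abstract. The main result is that conditioning at resolution $\kappa$ costs
\[
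\df_2(\kappa)=\tr\{\Sigma^2(\Sigma+\kappa I)^{-2}\}
\]
observations, up to $o(n)$. We construct a test that pays this cost and prove that no test pays less. If the cost reaches $n$, then no test has nontrivial maximin power against alternatives of order $n^{-1/2}$. Neither half of the result assumes sparsity, bounded eigenvalues or a relation between $p$ and $n$.

Our point estimator belongs to the family of G-estimators in random matrix theory; see \citet{Mestre}. The closest earlier work is that of \citet{LeJeune}. For $p$ proportional to $n$ and bounded $\Sigma$, they show that a sample resolvent with a possibly negative ridge is equivalent to a population resolvent, on the range $\df_2(\kappa)<n$. In the same regime, \citet{BMP} prove central limit theorems for quadratic forms of resolvents, \citet{BP} analyze pseudo-inverses, and \citet{Hong} estimate quadratic forms of the precision matrix. For nonnegative ridge, \citet{CM} give dimension-free risk formulas and \citet{HX} describe the distribution of the ridge estimator. The role of $\df_2$ for this family of estimators is therefore known. To our knowledge, it is new that $n-\df_2$ is an information bound for all procedures. The same holds for the dimension-free tail approximation with negative ridge, and for the resulting error control over all $\Sigma$. Priors that perturb an unknown design covariance were used for rate lower bounds by \citet{VG} and \citet{KV}. We use a conjugate prior and analytic continuation to obtain the exact constant.

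Section~\ref{sec:method} defines the target and the method. Section~\ref{sec:theory} states the results, and Section~\ref{sec:alg} discusses computation. The proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

Let $X=(X_1,\dots,X_p)^\top$ be Gaussian with covariance $\Sigma$, and let $\xi_1,\dots,\xi_p$ be standard normal variables, independent of each other and of $X$. For $\kappa>0$, the \emph{partial correlation at resolution $\kappa$} is
\[
\rho^{jk}_\kappa=\operatorname{Corr}\big(X_j,X_k\mid X_l+\sqrt\kappa\,\xi_l,\ l\ne j,k\big).
\]
It tends to the usual partial correlation as $\kappa\to0$ and to the marginal correlation as $\kappa\to\infty$. Roughly, it adjusts for those principal components of the other features whose variance exceeds $\kappa$. Let $\Lambda$ be the covariance of the other features, and let $\gamma_j,\gamma_k$ be the regression coefficients of $X_j,X_k$ on them. The conditional covariances at resolutions $\kappa$ and $0$ differ by $\gamma_j^\top(\Lambda^{-1}+\kappa^{-1}I)^{-1}\gamma_k$, which is at most $\kappa|\gamma_j||\gamma_k|$ in magnitude.

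Put $m=n-1$ and $E_\kappa=\Sigma(\Sigma+\kappa I)^{-1}$, and define
\[
\df_i(\kappa)=\tr E_\kappa^i,\qquad \nu_\kappa=m-\df_2(\kappa),\qquad \lambda_\kappa=\kappa\{m-\df_1(\kappa)\}.
\]
Then $d\lambda_\kappa/d\kappa=\nu_\kappa$, and $\nu_\kappa$ increases with $\kappa$. For $j\ne k$ let $\beta_{jk}=(E_\kappa)_{jk}=-\kappa\{(\Sigma+\kappa I)^{-1}\}_{jk}$. By Lemma~\ref{lem:signal} below, $\beta_{jk}$ and $\rho^{jk}_\kappa$ have the same sign. The graph at resolution $\kappa$ is thus the population version of a shrinkage partial correlation network.

To remove the mean, multiply the $n\times p$ data matrix on the left by an $m\times n$ matrix whose rows are orthonormal and orthogonal to the vector of ones. The result $\X=[\mathbf X_1,\dots,\mathbf X_p]$ has $m$ independent $N(0,\Sigma)$ rows. Let $K=\X\X^\top$. The target depends on the scales of the features, which we take as fixed. Scales may be estimated from separate pilot observations, in which case our results hold conditionally on the pilot.

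\subsection{The calibrated screening method}

Fix $\kappa>0$. Let $\hat\lambda$ be the unique solution in $(-\lambda_{\min}(K),\infty)$ of
\begin{equation}\label{eq:cal}
\kappa\tr(K+\hat\lambda I)^{-1}=1 .
\end{equation}
It exists because the left side decreases from $\infty$ to $0$. Fine resolutions can give $\hat\lambda<0$. Set
\[
A=(K+\hat\lambda I)^{-1},\qquad B=\X^\top A\X,\qquad F_j=A\mathbf X_j,
\]
and define
\begin{equation}\label{eq:T}
T_{jk}=\frac{B_{jk}}{s_{jk}},\qquad
s_{jk}^2=\frac{|F_j|^2|F_k|^2+\ip{F_j}{F_k}^2}{\tr A^2},\qquad
\hat\nu=\frac{(\tr A)^2}{\tr A^2}.
\end{equation}
The p-value of a pair is $\pi_{jk}=2\Pb(|T_{jk}|)$, where $\Pb=1-\Phi$ is the normal tail. The method has one further input, a constant $\delta\in(0,1)$. If $\hat\nu<\delta m$, it reports that the resolution is too fine and makes no discoveries. Otherwise it screens the p-values and reports each discovered pair with the sign of $T_{jk}$.

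With zero ridge, $A$, $B$ and $F_j$ are the quantities used by \citet{NRR} to compute PARSEC. For $p>m$ and features on fixed scales, their statistic is
\begin{equation}\label{eq:H}
H_{jk}=\frac{\mathbf X_j^\top K_{-j}^{-1}\mathbf X_k}{|\mathbf X_j|\,|K_{-j}^{-1}\mathbf X_k|},\qquad K_{-j}=K-\mathbf X_j\mathbf X_j^\top .
\end{equation}
They apply this formula after dividing each column by its sample length, a step that we do not analyze. Their p-value is $P_0(|H_{jk}|,n)$. Here $P_0(\rho,n)$ is the probability that a given coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $\rho$ in magnitude.

\section{Theoretical properties of calibrated screening}\label{sec:theory}

\subsection{Preliminaries}

We use the following assumptions.
\begin{itemize}
\item[A1.] The $n\ge3$ observations are independent $N(\mu,\Sigma)$ vectors, and $\Sigma$ is positive definite.
\item[A2.] $\df_2(\kappa)\le(1-\delta)m$, where $\delta\in(0,1)$.
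\end{itemize}
Assumption A2 permits dense matrices, arbitrarily strong factors and arbitrarily small eigenvalues. Theorem~\ref{thm:minimax} shows that its boundary is sharp, and Theorem~\ref{thm:screen} shows that error control does not require it.

\subsection{Theoretical Results}

\paragraph{Result 1.} The first theorem describes the studentized statistic far into its tails, under the null and the alternative. The dimension does not enter.

\begin{theorem}\label{thm:cramer}
Suppose that A1 and A2 hold. There is a constant $C$, depending only on $\delta$, with the following properties. Let $j\ne k$ and $t\ge0$, and suppose that
\[
\epsilon(t):=C(t^2+\log m)^{3/2}/\sqrt m\le1 .
\]
Then, for either choice of sign,
\begin{equation}\label{eq:cramer}
\left|\frac{P\{\pm(B_{jk}-\beta_{jk})/s_{jk}>t\}}{\Pb(t)}-1\right|\le\epsilon(t).
\end{equation}
If $\rho=\rho^{jk}_\kappa\neq0$, then
\begin{equation}\label{eq:power}
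P\{\sign(\rho)T_{jk}>t\}\ge\Phi\Big(\frac{\sqrt{\nu_\kappa}\,|\rho|}{\sqrt{1+\rho^2}}-t\Big)-\epsilon(t).
\end{equation}
Moreover, $P(|\hat\nu-\nu_\kappa|>C\sqrt{\log m})\le C/m$.
\end{theorem}

\paragraph{Result 2.} Our main theorem shows that the sample size $\nu_\kappa$ in \eqref{eq:power} cannot be improved. This remains true if the covariance of the conditioning features is known up to a perturbation of slowly growing rank.

\begin{theorem}\label{thm:minimax}
Assume A1. Take any sequences $p=p_n\ge3$ and $\kappa=\kappa_n>0$, and any positive definite matrices $\Lambda_n$ of order $p-2$, such that
\[
m^{-1}\tr\{\Lambda_n^2(\Lambda_n+\kappa I)^{-2}\}\to D\in[0,\infty].
\]
Let $q_n\to\infty$ with $q_n=o(n)$. Let $\mathcal C_n$ consist of all $\Sigma$ for which $\operatorname{Cov}(X_3,\dots,X_p)-\Lambda_n$ has rank at most $q_n$. Fix $\alpha\in(0,1/2)$ and $h>0$. Let $\mathcal T_n$ be the set of randomized tests with level $\alpha$ over $\{\Sigma\in\mathcal C_n:\rho^{12}_\kappa=0\}$. Then
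\[
\lim_{n\to\infty}\ \sup_{\psi\in\mathcal T_n}\ \inf_{\Sigma\in\mathcal C_n:\ \rho^{12}_\kappa\ge h/\sqrt m}\E_\Sigma\psi
=\Phi\Big(h\sqrt{(1-D)_+}-z_\alpha\Big),
\]
where $\Pb(z_\alpha)=\alpha$. If $D<1$, the test that rejects when $T_{12}>z_\alpha$ has asymptotic size $\alpha$ and attains the limit.
\end{theorem}

\begin{remark}
If $\kappa$ is negligible relative to the eigenvalues of $\Lambda_n$, then $D=\lim p/n$ and we recover Fisher's rule. If $D\ge1$, the limit is $\alpha$ for every $h$. For $p>m$ we therefore call the solution $\kappa_*$ of $\df_2(\kappa_*)=m$ the \emph{resolution limit}.
\end{remark}

\paragraph{Result 3.} The next theorem identifies a hypothesis that PARSEC tests under general dependence. Its spherical cap p-values need no correction, although they were derived for diagonal $\Sigma$.

\begin{theorem}\label{thm:parsec}
Assume A1 and $p>m$, and let $\kappa_0$ solve $\df_1(\kappa_0)=m$. Suppose that A2 holds at $\kappa_0$. Define $\epsilon(t)$ as in Theorem~\ref{thm:cramer}, with a possibly larger $C=C(\delta)$. If $\rho^{jk}_{\kappa_0}\le0$, $\rho\ge0$ and $\epsilon(\rho\sqrt m)\le1$, then the statistic \eqref{eq:H} satisfies
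\[
P(H_{jk}>\rho)\le\tfrac12\{1+\epsilon(\rho\sqrt m)\}\,P_0(\rho,n).
\]
If $\rho^{jk}_{\kappa_0}\ge0$, the same bound holds for $P(H_{jk}<-\rho)$.
\end{theorem}

\begin{remark}
Since $\df_2<\df_1$, we always have $\kappa_*<\kappa_0$. Suppose that $p/m\to\infty$ and that all but at most $m/2$ eigenvalues lie in a fixed compact subset of $(0,\infty)$. Then $\kappa_0\asymp p/m$ and $\kappa_*\asymp\sqrt{p/m}$. For $\Sigma=I$ and the dimensions $n=174$, $p=15{,}220$ of the gene data in \citet{NRR}, the values are $\kappa_0\approx87$ and $\kappa_*\approx8.4$.
\end{remark}

\begin{remark}
To see what the gap means, let $g$ features share a factor, $X_l=Y+e_l$, where $Y$ and the $e_l$ are independent standard normals. Let the other features be independent standard normals. Within the module,
\[
\rho^{jk}_\kappa=(1+\kappa)/(g+2\kappa).
\]
If $\sqrt{p/m}\ll g\ll p/m$, the value at $\kappa_0$ tends to the marginal correlation $1/2$. The value at $2\kappa_*$ tends to zero, as does the partial correlation $1/g$.
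\end{remark}

\subsection{Ultra-high dimensional inference with calibrated screening}

Call a discovery \emph{false} if $T_{jk}\rho^{jk}_\kappa\le0$. This counts wrong signs as well as true nulls, so the guarantee below is informative even when no coefficient is exactly zero. Let $N=p(p-1)/2$.

\begin{theorem}\label{thm:screen}
Fix $\alpha,\delta\in(0,1)$. There is a constant $C=C(\alpha,\delta)$ such that the following holds under A1, for every $p$, $\kappa$ and $\Sigma$, with $\alpha'=\alpha+C\{\log(pm)\}^{3/2}/\sqrt m$. In both parts, no discoveries are made when $\hat\nu<\delta m$.
\begin{enumerate}
\item[(a)] Let $0\le k<N$ be an integer, and discover the pairs with p-values at most $(k+1)\alpha/N$. The probability of more than $k$ false discoveries is at most $\alpha'$. The case $k=0$ is the FWER.
\item[(b)] The step-up rule with thresholds $i\alpha/(N\sum_{l\le N}l^{-1})$, $i=1,\dots,N$, has FDR at most $\alpha'$.
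\end{enumerate}
If $\nu_\kappa\ge2\delta m$, then $P(\hat\nu<\delta m)\le C/m$.
\end{theorem}

The thresholds are those of \citet{LR} and \citet{BY}. Several resolutions can be examined by dividing $\alpha$ over a fixed grid of values of $\kappa$.

\section{Algorithms and computational properties}\label{sec:alg}

Forming and diagonalizing $K$ takes $O(n^2p+n^3)$ operations. Equation~\eqref{eq:cal} is then a monotone scalar equation that costs $O(n)$ per evaluation. The vectors $F_j$ cost $O(n^2p)$, and each $T_{jk}$ needs two inner products of length $m$. The total is $O(np^2+n^2p+n^3)$, the same order as for PARSEC. Rows can be screened separately, so no $p\times p$ matrix has to be stored.

\section{Conclusion}

Conditioning at resolution $\kappa$ costs $\df_2(\kappa)$ observations, and root-$n$ inference is possible precisely when a positive fraction of the sample remains. Zero ridge methods work at the resolution where $\df_1=n-1$. A calibrated negative ridge reaches the rest of the feasible range, with optimal power and with error control that is uniform in $\Sigma$.

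Our bounds are nonasymptotic, but the constants are not explicit, and the screening guarantee needs $n\gg(\log p)^3$. They do not cover the fixed-$n$ regime of \citet{NRR}, and we have not assessed them numerically. Non-Gaussian data, standardization within the sample, and the slower rates available beyond $\kappa_*$ are not treated here.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

\subsection{Additional notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\ip\cdot\cdot$ for the corresponding inner product, and $\|\cdot\|$ for the operator norm. Let $G$ have $m$ rows and independent standard normal entries. We use four known facts.
\begin{itemize}
\item[F1.] For symmetric $M$, we have $\|GMG^\top-(\tr M)I\|\le C(\sqrt m|M|+m\|M\|)$ with probability at least $1-2e^{-m}$. This is Bernstein's inequality applied on a net \citep{Vershynin}.
\item[F2.] If $G$ has $l\le m$ columns, then $P\{s_{\min}(G)<\sqrt m-\sqrt l-t\}\le e^{-t^2/2}$.
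\item[F3.] For Lipschitz $Z$ and $q\ge2$, we have $\|Z(G)-\E Z(G)\|_{L^q}\le C\sqrt q\,\||\nabla Z(G)|\|_{L^q}$ \citep{Pisier}.
\item[F4.] Let $u,v$ range over compact sets, let $\psi$ be continuous, and let $g,g'$ be independent standard normal vectors. Gordon's inequality, in the form of \citet{TOH}, states that
\[
P\Big\{\min_u\max_v\,(u^\top Gv+\psi)<x\Big\}\le2P\Big\{\min_u\max_v\,(|v|g^\top u+|u|g'^\top v+\psi)\le x\Big\}.
\]
\end{itemize}

By rescaling we take $\kappa=1$, and we drop the subscript from $E,\lambda,\nu$. Constants $c,C$ and $O(\cdot)$ terms depend only on $\delta$ unless stated otherwise. We may assume that $m$ exceeds such a constant. Write $\X=G\Sigma^{1/2}$ and
\[
R=(K+\lambda I)^{-1},\qquad W=RG\Sigma,\qquad\tau=\tr R,\qquad\tau_2=\tr R^2 .
\]
For $d,e\in\mathbb R^p$ put
\begin{gather*}
u_e=RG(I+\Sigma)e,\qquad v_e=(I+\Sigma)e-\Sigma G^\top u_e,\\
f(d,e)=\ip{G(I+\Sigma)d}{u_e}-\ip{d}{(I+\Sigma)e}.
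\end{gather*}
Direct substitution gives
\begin{equation}\label{eq:alg}
f(d,e)=\ip{Gd}{u_e}-\ip d{v_e},\qquad \ip d{v_e}=\ip de-f(Ed,e),\qquad Gv_e=\lambda u_e .
\end{equation}
With a dot denoting the derivative with respect to $G$ in a direction $\Delta$,
\begin{equation}\label{eq:der}
\dot R=-R\Delta W^\top-W\Delta^\top R,\quad \dot u_e=R\Delta v_e-W\Delta^\top u_e,\quad \nabla f(d,e)=u_ev_d^\top+u_dv_e^\top .
\end{equation}
Let $w_j$ be the $j$th column of $\Sigma^{1/2}$, and let $d_j=(I+\Sigma)^{-1}w_j$. Then $R\mathbf X_j=u_{d_j}$ and $\mathbf X_j^\top R\mathbf X_k-E_{jk}=f(d_j,d_k)$. Finally, set
\[
\sigma_{jk}^2=\big(|d_j|^2|d_k|^2+\ip{d_j}{d_k}^2\big)/\nu .
\]

\subsection{Auxiliary results}

In this subsection A1 and A2 hold, $d$ and $e$ are fixed unit vectors, and $\mathcal D=\{d,e,Ed,Ee\}$.

\begin{lemma}\label{lem:good}
There is a $1$-Lipschitz function $\chi(G)\in[0,1]$ with $P(\chi<1)\le Ce^{-cm}$ such that, on its support, $R$ is positive definite and
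\[
\|R\|\le C/m,\quad \tau\ge c,\quad \|GE\|+|Gx|\le C\sqrt m,\quad \|W\|+|u_x|\le C/\sqrt m,\quad |v_x|\le C
\]
for all $x\in\mathcal D$.
\end{lemma}

\begin{proof}
\emph{The lower edge.} Let $k=1-\delta/4$. Then $\df_2(k)\le k^{-2}\df_2(1)\le(1-\delta/2)m$, so $\lambda-\lambda_k\ge\delta^2m/8$. We have
\[
\lambda_{\min}(K)=\min_{|u|=1}\max_v\,(2u^\top Gv-v^\top\Sigma^{-1}v).
\]
Restrict $v$ to a ball, apply F4, use $2|v||g|\le|v|^2/k+k|g|^2$, and let the radius grow. This gives
\[
P\{\lambda_{\min}(K)<x\}\le2P\{k\,g'^\top E_kg'-k|g|^2\le x\}.
\]
The variable on the right has mean $-\lambda_k$. Also $\|E_k\|\le1$ and $|E_k|^2\le m$. By Bernstein's inequality, $K+\lambda I\succeq(\delta^2m/16)I$ with probability at least $1-Ce^{-cm}$.

\emph{A good set.} Let $P_1$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $4/\delta$. Its rank is at most $(1+\delta/4)^2\df_2(1)\le(1-\delta/4)m$. Let $G_1$ be the restriction of $G$ to the range of $P_1$. Put $P_2=I-P_1$, $\Sigma_2=\Sigma P_2$ and $K_2=G\Sigma_2G^\top$. Then $\|\Sigma_2\|\le C$, $|\Sigma_2|^2\le Cm$, and
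\[
\tr\Sigma_2+\lambda=m-\tr(EP_1)+\tr(E\Sigma_2)=O(m).
\]
Let $\mathcal G(L)$ be the set on which
\begin{gather*}
K+\lambda I\succeq(m/L)I,\qquad s_{\min}(G_1)\ge\sqrt m/L,\qquad\|K_2+\lambda I\|\le Lm,\\
\|GE\|\le L\sqrt m,\qquad\max_{x\in\mathcal D}|Gx|\le L\sqrt m .
\end{gather*}
The second condition is omitted if $P_1=0$. By the first step, F1 and F2, some $L=L(\delta)$ gives $P\{\mathcal G(L)\}\ge1-Ce^{-cm}$.

We check the stated bounds on $\mathcal G(2L)$. First, $\|GP_1\|+\|G\Sigma_2\|\le C\|GE\|$, so $\|WP_2\|\le C/\sqrt m$. The identity $WP_1G^\top=I-R(K_2+\lambda I)$ and the bound on $s_{\min}(G_1)$ give $\|WP_1\|\le C/\sqrt m$. This bounds $W$, and hence $u_x=RGx+Wx$. Next, $P_2v_x=P_2x+\Sigma_2x-\Sigma_2G^\top u_x$ is bounded. By \eqref{eq:alg},
\[
GP_1v_x=(K_2+\lambda I)u_x-GP_2x-G\Sigma_2x ,
\]
which has norm $O(\sqrt m)$. So $P_1v_x$ is bounded too. Finally, the quadratic forms of $K$ and $K_2$ agree on the orthogonal complement of the range of $G_1$. Thus $R$ has at least $\delta m/4$ eigenvalues of size at least $1/(2Lm)$, and $\tau\ge c$.

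\emph{The cutoff.} Every point within Frobenius distance one of $\mathcal G(L)$ lies in $\mathcal G(2L)$. This is immediate for the last four conditions, since $K_2$ changes by $O(\sqrt m)$. For the first, move along a segment. While the path stays in $\mathcal G(2L)$, \eqref{eq:der} gives $\|\dot R\|\le Cm^{-3/2}$, so $\|R\|$ cannot grow from $L/m$ to $2L/m$. Take $\chi=\{1-\operatorname{dist}(G,\mathcal G(L))\}_+$.
\end{proof}

For a matrix field $U(G)$, write $\mathcal S(U)=\ip GU-\operatorname{div}U$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\{\chi\,\mathcal S(U)\}=\E\ip U{\nabla\chi}.
\end{equation}
Since $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$, the right side is $O(e^{-cm})$ for every field used below. \citet{BZ} use identities of this kind for convex regularized estimators. Here convexity is not needed, and $\lambda$ may be negative.

\begin{lemma}\label{lem:conc}
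Let $2\le r^2\le\sqrt m$. With probability at least $1-Ce^{-r^2}$, we have $\chi=1$, $|\tau-1|+|\nu\tau_2-1|\le Cr/m$, and, for all $x,y\in\{d,e\}$,
\[
|f(x,y)|+|\ip x{v_y}-\ip xy|+|\nu\ip{u_x}{u_y}-\ip xy|\le Cr/\sqrt m .
\]
\end{lemma}

\begin{proof}
\emph{Concentration.} Suppose that $|\nabla Z|\le\ell$ and $|Z|\le Cm\ell$ on the support of $\chi$. For $2\le q\le\sqrt m$, the $L^q$ norm of $Z\nabla\chi$ is at most $Cm\ell e^{-c\sqrt m}$. Hence F3 gives $\|\chi Z-\E\chi Z\|_{L^q}\le C\ell\sqrt q$. By \eqref{eq:der} and Lemma~\ref{lem:good}, this applies to
\[
\tau,\qquad\tau_2,\qquad f(x,y),\qquad\ip{u_x}{u_y}\qquad(x,y\in\mathcal D),
\]
with $\ell$ of order $m^{-1}$, $m^{-2}$, $m^{-1/2}$ and $m^{-3/2}$, respectively. By Markov's inequality with $q=r^2$, and by \eqref{eq:alg}, it remains to find the means.

\emph{The traces.} Let $a=\E(\chi\tau)/\E\chi\in[c,C]$, $a_2=\E(\chi\tau_2)$ and $M=\Sigma(I+a\Sigma)^{-1}$. Then $aM=E_{1/a}$, $\|M\|\le C$ and $\|GM\|\le C\sqrt m$. For symmetric $Q$ commuting with $\Sigma$, \eqref{eq:der} gives
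\[
\operatorname{div}(RGQ)=\tau\tr Q-\tau\ip W{GQ}-\ip W{RGQ}.
\]
Put $S=\ip W{GM}$ and use $\tr(RK)=m-\lambda\tau$. We obtain
\begin{align}
\mathcal S(RGM)&=m-\tau(\lambda+\tr M)+(\tau-a)S+\ip W{RGM},\label{eq:tr1}\\
\mathcal S(RGM^2)&=S-\tau\tr M^2+(\tau-a)\ip W{GM^2}+\ip W{RGM^2}.\notag
\end{align}
The matrices in these inner products have $m$ rows. So the coefficients of $\tau-a$ are $O(m)$, and the last terms are $O(1)$. Since $\E\chi|\tau-a|=O(1/m)$, identity \eqref{eq:stein} yields
\begin{equation}\label{eq:tr2}
a(\lambda+\tr M)=m+O(1),\qquad\E\chi S=a\tr M^2+O(1).
\end{equation}
Identity \eqref{eq:tr1} holds for any value of the ridge. Differentiate it in $\lambda$, keeping $a$ and $M$ fixed:
\[
\mathcal S(-R^2GM)=\tau_2(\lambda+\tr M-S)-\tau+O(|\tau-a|+1/m).
\]
Apply \eqref{eq:stein}, then use \eqref{eq:tr2} and $\E\chi|\tau_2-a_2|=O(m^{-2})$. Together with the first part of \eqref{eq:tr2}, this gives
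\[
a_2\,\nu_{1/a}=a^2+O(1/m),\qquad\lambda_{1/a}=\lambda+O(1).
\]
Since $0<a_2\le C/m$, the first relation forces $\nu_{1/a}\ge cm$. By monotonicity, $d\lambda_k/dk=\nu_k\ge cm$ for all $k$ between $1$ and $1/a$. The second relation now gives $a=1+O(1/m)$. Hence $\nu_{1/a}=\nu+O(1)$ and $a_2=1/\nu+O(m^{-2})$.

\emph{The bilinear forms.} By \eqref{eq:alg} and \eqref{eq:der}, for $x,y\in\mathcal D$,
\begin{equation}\label{eq:bil}
\mathcal S(u_yx^\top)=f(x,y)+(1-\tau)\ip x{v_y}+\ip{u_y}{Wx}.
\end{equation}
So $\E\chi f(x,y)=O(1/m)$. Differentiate \eqref{eq:bil} in $\lambda$, noting that $\partial_\lambda v_y=W^\top u_y$:
\[
\mathcal S(-Ru_yx^\top)=-\ip{u_x}{u_y}+\tau_2\ip x{v_y}+O(|\tau-1|/m+m^{-2}).
\]
For $x,y\in\{d,e\}$, \eqref{eq:stein} and \eqref{eq:alg} now give $\E\chi\ip{u_x}{u_y}=\ip xy/\nu+O(m^{-2})$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\sigma^2=(1+\ip de^2)/\nu$ and $Y=f(d,e)/\sigma$. Then
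\[
\sup_y|P(Y>y)-\Pb(y)|\le C\sqrt{(\log m)/m}.
\]
If $t\ge0$, $r^2=t^2+\log m$ and $r^3\le c\sqrt m$, then $|P(\pm Y>t)/\Pb(t)-1|\le Cr^3/\sqrt m$.
\end{lemma}

\begin{proof}
The argument is in the spirit of \citet{CFS}. Let $U=u_ed^\top/\sigma$. By \eqref{eq:bil} and \eqref{eq:der}, $\mathcal S(U)=Y+\eta$ and $\ip U{\nabla Y}=\Gamma$, where
\[
\eta=\frac{(1-\tau)\ip d{v_e}+\ip{u_e}{Wd}}{\sigma},\qquad
\Gamma=\frac{|u_e|^2\ip d{v_d}+\ip{u_d}{u_e}\ip d{v_e}}{\sigma^2}.
\]
The quantity $|\eta|+|\Gamma-1|$ is $O(\sqrt m)$ on the support of $\chi$. By Lemma~\ref{lem:conc}, it is $O(r/\sqrt m)$ outside an event of probability $Ce^{-4r^2}$.

For $s\ge0$, let $g(y)=\sqrt{2\pi}\,e^{y^2/2}\Phi(y\wedge s)\Pb(y\vee s)$. It solves $g'(y)-yg(y)=\Pb(s)-1\{y>s\}$. The Mills ratio bounds give $|g(y)|+|g'(y)|\le C\Pb(s)/\Pb(y\wedge s)\le C$. Applying \eqref{eq:stein} to $g(Y)U$, we find
\begin{equation}\label{eq:self}
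|P(Y>s)-\Pb(s)|\le\frac{Cr}{\sqrt m}\,\E\frac{\Pb(s)}{\Pb(Y\wedge s)}+C\sqrt m\,e^{-4r^2}.
\end{equation}
The same holds for $-Y$, on replacing $d$ by $-d$. Taking $r^2=\log m$ proves the first claim.

Let $\Theta=\sup_{0\le s\le t}P(Y>s)/\Pb(s)$, which is finite. For $s\le t$,
\[
\E\frac1{\Pb(Y\wedge s)}\le2+\int_0^s\frac{\Phi'(y)}{\Pb(y)^2}P(Y>y)\,dy\le2+\Theta\log\frac1{\Pb(t)}\le2+Cr^2\Theta .
\]
The last term of \eqref{eq:self} is at most $C\Pb(t)/m$. Thus $|P(Y>s)/\Pb(s)-1|\le C(1+\Theta)r^3/\sqrt m$ for $s\le t$. For small $c$ this implies $\Theta\le2$, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:signal}
Let $j\neq k$ and $\rho=\rho^{jk}_\kappa$. Then $\beta_{jk}$ and $\rho$ have the same sign, whether or not A2 holds. If $\nu>0$, then $|\beta_{jk}|/\sigma_{jk}\ge\sqrt\nu\,|\rho|/\sqrt{1+\rho^2}$.
\end{lemma}

\begin{proof}
Let $M=\left(\begin{smallmatrix}a&x\\x&b\end{smallmatrix}\right)$ be the conditional covariance matrix that defines $\rho$, so $x=\rho\sqrt{ab}$. Put $u=1-\rho^2$ and $\Delta=\det(I+M)=1+a+b+uab$. By the Schur complement formula, the $\{j,k\}$ block of $\Omega=(I+\Sigma)^{-1}$ is $(I+M)^{-1}$. Hence $\beta_{jk}=x/\Delta$, which proves the first claim.

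The Gram matrix $\Psi$ of $d_j,d_k$ is the same block of $\Omega-\Omega^2$. Therefore $\Psi\preceq Q:=M(I+M)^{-2}$. With $J_0=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, we have $\nu\sigma_{jk}^2=\frac12\tr(J_0\Psi J_0\Psi)$. This expression is monotone on positive semidefinite matrices, so it is at most $Q_{11}Q_{22}+Q_{12}^2$. Now
\[
\Delta^2Q_{11}=a\{1+ub(2+b)\},\quad\Delta^2Q_{22}=b\{1+ua(2+a)\},\quad\Delta^2Q_{12}=x(1-uab).
\]
Comparing coefficients in $a,b$ shows that $\{1+ua(2+a)\}\{1+ub(2+b)\}\le\Delta^2$. Also $|1-uab|\le\Delta$. Thus $\nu\sigma_{jk}^2\le ab(1+\rho^2)/\Delta^2$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cramer}}

Take $d=d_j/|d_j|$, $e=d_k/|d_k|$ and $r^2=t^2+\log m$. Work on the event of Lemma~\ref{lem:conc} with $2r$ in place of $r$. Its complement has probability at most $C\Pb(t)/m$.

For $|x|\le cm$ we have $(K+\lambda I+xI)^{-1}=R(I+xR)^{-1}$. This matrix is positive definite, and the derivative of its trace in $x$ is at most $-c/m$. Since $|\tau-1|\le Cr/m$, it follows that $|\hat\lambda-\lambda|\le Cr$. Hence $A=(I+Q)R$ with $\|Q\|\le Cr/m$. Using also $A-R=(\lambda-\hat\lambda)RA$, we get
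\[
\hat\nu=\nu+O(r),\qquad\frac{s_{jk}}{\sigma_{jk}}=1+O\Big(\frac r{\sqrt m}\Big),\qquad\frac{B_{jk}-\beta_{jk}}{\sigma_{jk}}=Y+O\Big(\frac r{\sqrt m}\Big).
\]
The first relation, with $t=0$, gives the claim about $\hat\nu$. Shifting $t$ by $O(r^2/\sqrt m)$ changes $\Pb(t)$ by a factor $1+O(r^3/\sqrt m)$. So Lemma~\ref{lem:tail} gives \eqref{eq:cramer}. Finally, on our event, $\sign(\rho)T_{jk}>t$ whenever
\[
\sign(\rho)Y>t-|\beta_{jk}|/\sigma_{jk}+Cr^2/\sqrt m .
\]
The first part of Lemma~\ref{lem:tail} and Lemma~\ref{lem:signal} give \eqref{eq:power}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

If $D\ge1$, the constant test $\psi=\alpha$ attains the stated value. Suppose that $D<1$. By eigenvalue interlacing, $\df_2(\kappa)/m\to D$ uniformly over $\mathcal C_n$. By Theorem~\ref{thm:cramer}, the test $1\{T_{12}>z_\alpha\}$ has size $\alpha_n\to\alpha$ and at least the stated limiting power. Multiplying it by $\min(1,\alpha/\alpha_n)$ places it in $\mathcal T_n$.

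We now show that no test does better. We may take the mean to be known and zero. We then write $m$ for the number of observations, which does not affect the limit. Notation introduced below is local to this proof. Rescale and rotate the last $p-2$ features so that $\kappa=1$ and $\Lambda=\Lambda_n$ is diagonal.

\paragraph{Step 1: an analytic family.}
Write $[M,M']=\tr(MM')/m$, $E=\Lambda(I+\Lambda)^{-1}$ and $D_n=[E,E]$. Fix $\theta\in(0,1)$ and put
\[
\theta_n=\theta\min(1,D_n^{-1}),\quad\Xi=\theta_nE(I-\theta_nE)^{-1},\quad\phi_s=s\Xi(I+s\Xi)^{-1},\quad t_s=m-\tr\phi_s .
\]
Then $\phi_1=\theta_nE$. The numbers $\|\Xi\|$, $[\Xi,\Xi]$ and $[E,\Xi]$ are bounded in terms of $\theta$. Define
\[
\mathcal K(s,s')=\frac1{1-[\phi_s,\phi_{s'}]},\qquad\omega(s)=\frac1{1-[E,\phi_s]} .
\]
We have
\begin{equation}\label{eq:ratio}
\frac{\mathcal K(1,1)}{\omega(1)^2}\to\frac{\{1-\theta\min(D,1)\}^2}{1-\theta^2\min(D,D^{-1})},
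\end{equation}
and the right side tends to $(1-D)_+$ as $\theta\uparrow1$.

For an $m\times(p-2)$ matrix $G$, set $K=G\Xi G^\top$, $\Pi_s=(sK+t_sI)^{-1}$ and
\[
\mathcal E=\big\{\|K-(\tr\Xi)I\|\le Lm,\ \ \|G\Xi\|\le L\sqrt m\big\}.
\]
By F1 we can choose $L=L(\theta)$ so that $\mathcal E$ has probability at least $1-4e^{-m}$ whenever the rows of $G\Xi^{1/2}$ are independent $N(0,\Xi')$ with
\begin{equation}\label{eq:pert}
0\preceq\Xi'-\Xi\preceq2I,\qquad\operatorname{rank}(\Xi'-\Xi)\le m .
\end{equation}
Observe that
\[
\Pi_s^{-1}=mI+s\{K-(\tr\Xi)I\}+s^2\tr\{\Xi^2(I+s\Xi)^{-1}\}I .
\]
Choose $s_0=s_0(\theta)\in(0,1)$ so small that the following hold.
\begin{itemize}
\item For complex $|s|\le2s_0$, we have $\|s\Xi\|\le1/4$ and $|[\Xi,\phi_s]|\le1/2$. On $\mathcal E$, we also have $\|\Pi_s^{-1}-mI\|\le m/2$.
\item For real $s\in[-s_0,1]$, we have $-\phi_1\preceq\phi_s\preceq\phi_1$.
\end{itemize}
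On $[-s_0,1]$, both $|[\phi_s,\phi_{s'}]|$ and $|[E,\phi_s]|$ are at most $\theta$. Their derivatives are bounded near this interval, uniformly in $n$. So there is a bounded connected complex neighborhood $\mathcal U$ of the interval, symmetric about the real axis and independent of $n$, on which $\omega$ and $\mathcal K$ are holomorphic and uniformly bounded.

Fix a small $\varepsilon>0$. There are points $s_1,\dots,s_q\in(-s_0,0)$ and real numbers $a_1,\dots,a_q$ such that
\[
\Big|g(1)-\sum_ia_ig(s_i)\Big|\le\varepsilon\sup_{\mathcal U}|g|\qquad\text{for every holomorphic }g\text{ on }\mathcal U .
\]
Indeed, by the identity theorem, the reproducing kernels at points of $(-s_0,0)$ span a dense subspace of the Bergman space of $\mathcal U$. By symmetry the coefficients can be replaced by their real parts. These choices do not depend on $n$. Applying the inequality to $\omega$, and to $\mathcal K$ in each variable, gives
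\begin{equation}\label{eq:extra}
\sum_ia_i\omega(s_i)=\omega(1)+O_\theta(\varepsilon),\qquad\sum_{i,j}a_ia_j\mathcal K(s_i,s_j)=\mathcal K(1,1)+O_\theta(\varepsilon).
\end{equation}

\paragraph{Step 2: limits for standard normal $G$.}
Let $M$ be deterministic and diagonal, with bounded norm. We claim that, for $s,s'\in[-s_0,s_0]$,
\begin{align}
m^{-1}\tr(M\Xi G^\top\Pi_sG\Xi)&=[M,\Xi^2(I+s\Xi)^{-1}]+o_P(1),\label{eq:de1}\\
m\tr(\Pi_s\Pi_{s'})&=\mathcal K(s,s')+o_P(1).\label{eq:de2}
\end{align}
First let $s>0$. Lemma~\ref{lem:conc} applies with $\Sigma=s\Xi$, $\delta=1-\theta^2$ and $R=\Pi_s$. It gives $\tr\Pi_s\to1$ in probability. For the $l$th column $g_l$ of $G$, it also gives $g_l^\top\Pi_sg_l-(1+s\Xi_{ll})^{-1}\to0$ in probability, uniformly in $l$. On $\mathcal E$ this convergence holds in $L^1$, because $g_l^\top\Pi_sg_l\le2|g_l|^2/m$. Summing with the weights $M_{ll}\Xi_{ll}^2/m$, whose absolute sum is bounded, proves \eqref{eq:de1} for $s>0$.

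On $\mathcal E$, the function $\tr\Pi_s$ and both traces in \eqref{eq:de1} are holomorphic and uniformly bounded for $|s|<2s_0$. Vitali's theorem, applied along almost surely convergent subsequences, extends the convergence locally uniformly to this disc. This proves \eqref{eq:de1} in general. Next,
\[
s'\Pi_s^{-1}-s\Pi_{s'}^{-1}=(s'-s)\,m\,\mathcal K(s,s')^{-1}I,
\]
and therefore
\[
m\tr(\Pi_s\Pi_{s'})=\mathcal K(s,s')\,\frac{s'\tr\Pi_{s'}-s\tr\Pi_s}{s'-s}.
\]
This gives \eqref{eq:de2}. The case $s=s'$ follows from convergence of derivatives.

\paragraph{Step 3: a conjugate prior for the conditioning features.}
From now on, constants may depend on $\theta$, $\varepsilon$ and $h$. Put $s_{q+i}=s_i$, and abbreviate $t_{s_i},\phi_{s_i},\Pi_{s_i},\omega(s_i)$ to $t_i,\phi_i,\Pi_i,\omega_i$. Let $\Upsilon=\diag(t_i/m)\succeq I$, of order $2q$. Let $\mathcal V$ be the set of $(p-2)\times2q$ matrices $V=[v_1,\dots,v_{2q}]$ with
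\[
\Upsilon^{1/2}(I-V^\top V)\Upsilon^{1/2}\succeq I/2,\qquad\Upsilon^{1/2}V^\top\Xi V\Upsilon^{1/2}\preceq I .
\]
This set is compact and has nonempty interior. Give $V$ the density proportional to
\[
1_{\mathcal V}(V)\det(I-V^\top V)^{-m/2}\exp\Big(-\sum_i\frac{t_i}{2|s_i|}v_i^\top\Xi^{-1}v_i\Big).
\]
Given $V$, let $G$ have independent $N\{0,(I-VV^\top)^{-1}\}$ rows, and let $G\Lambda^{1/2}$ be the data on the last $p-2$ features. Their covariance differs from $\Lambda$ by a matrix of rank at most $2q$. The determinant in the prior cancels the one in the likelihood. So the joint law $\mathsf P$ of $(G,V)$ has density proportional to $1_{\mathcal V}(V)$ times
\begin{equation}\label{eq:joint}
\exp\Big\{-\frac12|G|^2-\frac12\sum_iv_i^\top\Big(\frac{t_i}{|s_i|}\Xi^{-1}-G^\top G\Big)v_i\Big\}.
\end{equation}
For $V\in\mathcal V$, the matrix $\Xi'-\Xi=\Xi^{1/2}V(I-V^\top V)^{-1}V^\top\Xi^{1/2}$ satisfies \eqref{eq:pert} once $m\ge2q$. Hence $\mathsf P(\mathcal E)\to1$.

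Let $\mathsf Q$ have density proportional to $1_{\mathcal E}(G)$ times \eqref{eq:joint}. Under $\mathsf Q$, given $G$, the $v_i$ are independent $N(0,S_i)$. By the Woodbury formula,
\begin{equation}\label{eq:post}
t_iS_i=|s_i|\Xi+s_i^2\,\Xi G^\top\Pi_iG\Xi,\qquad GS_iG^\top=t_i\Pi_i-I .
\end{equation}
The $\mathsf Q$-law of $G$ has density proportional to $1_{\mathcal E}e^{Z}$ with respect to the standard normal law, where $Z=\frac12\sum_i\log\det\Pi_i$. As a function of $K$ on the convex set $\|K-(\tr\Xi)I\|\le Lm$, $Z$ has gradient of norm $O(m^{-1/2})$. For $G,G'\in\mathcal E$ we have $|K-K'|\le2L\sqrt m|G-G'|$. Thus $Z$ is $O(1)$-Lipschitz on $\mathcal E$, and it extends to the whole space with the same constant. By Gaussian concentration, the normalized density has a bounded second moment. Consequently \eqref{eq:de1} and \eqref{eq:de2} also hold under $\mathsf Q$.

By \eqref{eq:de1} and \eqref{eq:post}, $[M,t_iS_i]=-[M,\phi_i]+o_P(1)$. Also $|t_iS_i|^2=O(m)$ on $\mathcal E$, so the conditional variance of $m^{-1}\sqrt{t_it_j}\,v_i^\top Mv_j$ is $O(1/m)$. Hence, under $\mathsf Q$,
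\[
\Upsilon^{1/2}V^\top MV\Upsilon^{1/2}=-\diag([M,\phi_i])+o_P(1).
\]
Taking $M=I$ gives $\Upsilon^{1/2}(I-V^\top V)\Upsilon^{1/2}=I+o_P(1)$. Together with the case $M=\Xi$, this shows that $\mathsf Q(\mathcal V)\to1$. Since $\mathsf P(\cdot\mid\mathcal E)=\mathsf Q(\cdot\mid\mathcal V)$, the total variation distance between $\mathsf P$ and $\mathsf Q$ tends to zero. Taking $M=E$ gives
\begin{equation}\label{eq:J}
J:=\big\{\Upsilon^{1/2}(I-V^\top V+V^\top EV)\Upsilon^{1/2}\big\}^{-1}=\diag(\omega_i)+o_P(1).
\end{equation}
On $\mathcal V$ we have $0\preceq J\preceq2I$.

\paragraph{Step 4: the first two features.}
For $i\le q$, let $b_i=ha_i/\sum_ja_j\omega_j$. These are bounded, by \eqref{eq:extra} and $\omega(1)\ge1$. Let $\iota=0$ under the null and $\iota=1$ under the alternative. Let $\mathsf L$ be the $2q\times2$ matrix with rows
\[
\ell_i^\top=\Big(\frac{|b_i|+\iota b_i}{2\sqrt m}\Big)^{1/2}(1,1),\qquad
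\ell_{q+i}^\top=\Big(\frac{|b_i|-\iota b_i}{2\sqrt m}\Big)^{1/2}(1,-1).
\]
Put $J_0=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $M_\iota=I+\iota hm^{-1/2}J_0$. Let the data on the first two features be $GV\Upsilon^{-1/2}\mathsf L$ plus independent Gaussian rows with covariance
\[
\Sigma_e=M_\iota-\mathsf L^\top(J-\Upsilon^{-1})\mathsf L=I+O(m^{-1/2}).
\]
For each $V\in\mathcal V$ and all large $n$, this is a model in $\mathcal C_n$. In this model, a row of $G$ has conditional covariance $(I+\Lambda-VV^\top)^{-1}$ given the noisy conditioning features. By the Woodbury formula,
\[
\Upsilon^{-1/2}V^\top(I+\Lambda-VV^\top)^{-1}V\Upsilon^{-1/2}=J-\Upsilon^{-1}.
\]
The conditional covariance of $(X_1,X_2)$ is therefore exactly $M_\iota$, so $\rho^{12}_\kappa=\iota h/\sqrt m$. We have constructed one prior on the null and one on the alternative.

\paragraph{Step 5: comparing the two mixtures.}
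Replace $J$ by $\diag(\omega_i)$ in $\Sigma_e$. By \eqref{eq:J}, this changes $\Sigma_e$ by $o_P(m^{-1/2})$, so it changes each mixture by $o(1)$ in total variation. Then replace $\mathsf P$ by $\mathsf Q$, at a further cost of $o(1)$. The law of $G$ does not depend on $\iota$. By \eqref{eq:post}, given $G$, the first two columns are now centered Gaussian with covariance
\[
M_\iota\otimes I+\sum_{i\le2q}\ell_i\ell_i^\top\otimes(m\Pi_i-\omega_iI).
\]
Both covariances are $I+O(m^{-1/2})$ in operator norm. Since $\sum_{i\le q}b_i\omega_i=h$, their difference is $\sqrt m\,J_0\otimes\sum_{i\le q}b_i\Pi_i$. By \eqref{eq:de2} and \eqref{eq:extra}, half of its squared Frobenius norm equals $\varsigma_n^2+o_P(1)$, where
\[
\varsigma_n^2=\sum_{i,j\le q}b_ib_j\mathcal K(s_i,s_j)=h^2\Big\{\frac{\mathcal K(1,1)}{\omega(1)^2}+O_\theta(\varepsilon)\Big\}.
\]
Pass to a subsequence on which $\varsigma_n\to\varsigma$, and diagonalize the two covariances simultaneously. Given $G$, the log likelihood ratio is a constant plus a sum of independent $\chi^2_1$ variables with weights $O(m^{-1/2})$. By Lyapunov's theorem and a second order expansion, its limit law is $N(-\varsigma^2/2,\varsigma^2)$ under the null and $N(\varsigma^2/2,\varsigma^2)$ under the alternative. By the Neyman--Pearson lemma, tests in $\mathcal T_n$ have limiting average power at most $\Phi(\varsigma-z_\alpha)$. Let $\varepsilon\downarrow0$, then let $\theta\uparrow1$ and use \eqref{eq:ratio}. \qed

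\subsection{Proof of Theorem~\ref{thm:parsec}}

Rescale so that $\kappa_0=1$. Then $\lambda=0$. In this proof, $B$ and $F_j$ are formed with $R=K^{-1}$ in place of $A$. The Sherman--Morrison formula gives, as in \citet{NRR},
\[
H_{jk}=\frac{b}{|\mathbf X_j|\,|F_k+bF_j|},\qquad b=\frac{B_{jk}}{1-B_{jj}},\qquad 1-B_{jj}>0 .
\]
Let $o=\{(I+\Sigma)^{-1}\}_{jj}$. Then $|w_j|^2=\Sigma_{jj}$, $\ip{d_j}{w_j}=1-o$ and $|d_j|^2\le o(1-o)$. Put $t=\rho\sqrt m$, $r^2=t^2+\log m$ and $\zeta=r/\sqrt m$. Take $d,e,Y$ as in the proof of Theorem~\ref{thm:cramer}. By Lemma~\ref{lem:conc} and a chi-square bound, outside an event of probability $C\Pb(t)/m$,
\[
\frac{1-B_{jj}}{o},\quad\frac{\nu|F_j|^2}{|d_j|^2},\quad\frac{\nu|F_k|^2}{|d_k|^2},\quad\frac{|\mathbf X_j|^2}{m\Sigma_{jj}}\quad\text{all equal }1+O(\zeta),
\]
and $|B_{jk}-\beta_{jk}|\le C\zeta|d_j||d_k|$.

By Lemma~\ref{lem:signal}, $\beta_{jk}\le0$. Suppose that the bounds above hold and that $H_{jk}>0$. Then $B_{jk}$ and $|\beta_{jk}|$ are both at most $B_{jk}-\beta_{jk}=\sigma_{jk}Y\le C\zeta|d_j||d_k|$. In particular $|bF_j|\le C\zeta|F_k|$, and so
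\[
\sqrt m\,H_{jk}\le(1+C\zeta)\,\varsigma Y,\qquad\varsigma^2=\frac{|d_j|^2+\ip{d_j}e^2}{o^2\Sigma_{jj}} .
\]
Let $w=w_j/|w_j|$. Since $\ip{w_j}{d_k}=\beta_{jk}$ and $|d_j|\le|w_j|$, we have $|\ip we|\le C\zeta$. Splitting $d_j$ along $w$ gives $\ip{d_j}e^2\le(1+C\zeta)|d_j|^2-\ip{d_j}w^2$. With $z=(1-o)/(o\Sigma_{jj})$, it follows that
\[
\varsigma^2\le(2+C\zeta)z-z^2\le(1+C\zeta/2)^2 .
\]
Lemma~\ref{lem:tail} now gives $P(H_{jk}>\rho)\le\Pb(t)(1+Cr^3/\sqrt m)$.

A coordinate of a uniform unit vector, multiplied by $\sqrt m$, has density proportional to $(1-x^2/m)_+^{(m-3)/2}$. Its ratio to the normal density is $1+O\{(1+x^4)/m\}$. Hence $P_0(\rho,n)=2\Pb(t)[1+O\{(1+t^4)/m\}]$, and the first claim follows. The second follows by changing the sign of $X_k$. \qed

\subsection{Proof of Theorem~\ref{thm:screen}}

We may assume that $\alpha'-\alpha\le1$. First suppose that $\nu_\kappa<\delta m/2$. Choose $\kappa'>\kappa$ with $\nu_{\kappa'}=\delta m/2$. The solution $\hat\lambda$ of \eqref{eq:cal} increases with $\kappa$. The ratio $(\tr A)^2/\tr A^2$ is nondecreasing in $\hat\lambda$, because $(\tr A^2)^2\le\tr A\,\tr A^3$. Thus $\hat\nu(\kappa)\le\hat\nu(\kappa')$. By Theorem~\ref{thm:cramer} at $\kappa'$, the probability of making any discovery is at most $C/m$.

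Now suppose that $\nu_\kappa\ge\delta m/2$, so that A2 holds with $\delta/2$. Let $u_0=\alpha/(N\sum_{l\le N}l^{-1})$. If $\beta_{jk}\le0$, then $T_{jk}>t$ implies $(B_{jk}-\beta_{jk})/s_{jk}>t$. The symmetric statement holds if $\beta_{jk}\ge0$. P-values in $[u_0,1)$ correspond to $t\le C\sqrt{\log p}$. So \eqref{eq:cramer} and Lemma~\ref{lem:signal} give
\begin{equation}\label{eq:super}
P\big(\pi_{jk}\le u,\ T_{jk}\rho^{jk}_\kappa\le0\big)\le u\,\alpha'/\alpha\qquad(u_0\le u<1).
\end{equation}
Part (a) follows by summing over pairs and applying Markov's inequality.

For part (b), a pair with $\pi_{jk}\in((i-1)u_0,iu_0]$ is discovered only if there are at least $i$ discoveries. If false, it therefore adds at most $1/i$ to the false discovery proportion. By \eqref{eq:super} and summation by parts, the expected contribution of each pair is at most $(\alpha'/\alpha)\,u_0\sum_{l\le N}l^{-1}=\alpha'/N$. This proves (b). The last claim follows from the bound on $\hat\nu$ in Theorem~\ref{thm:cramer}. \qed

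\end{document}
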